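\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\exc}{\mathtt{exc}}
\newcommand{\osc}{\mathtt{osc}}
\newcommand{\TV}{\mathtt{TV}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Coll}{\mathsf{Coll}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Constant Minimax Gaps for Deletion Requests\\ in Distribution-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who may erase their training data can act blindly, or they can watch the published models, pool their records, and plan. Cianfarani and Cohen showed that such \emph{adaptivity} and \emph{collectivity} increase the damage done to a fixed learner on a simple task. We show that against a well-chosen learner, the two together are worth at most a universal constant factor in worst-case excess risk. Our setting is any learning problem with bounded loss on a countable domain, where the data distribution is arbitrary and the learner outputs a mixture of the hypotheses it competes with. For every such problem, every sample size $m$, and every budget $k$, the minimax expected excess risk under the worst $k$ deletions is within a universal constant of the minimax risk when each user decides alone, from their own record and a private coin. We assume no uniform convergence, convexity, or particular rate. The known general reduction between these two kinds of deletion needs polynomially more samples. We also give a black-box defense. If a learner has expected excess risk at most $\eps$ on every distribution with $n$ samples, then bagging it on $m\ge Cn$ samples, for a universal constant $C$, gives expected excess risk at most $(1+C\sqrt{n/m})(\eps+k/m)$ under any $k\le m/2$ deletions.
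\end{abstract}
\begin{IEEEkeywords}
Data Deletion, Machine Unlearning, Learning Theory.
\end{IEEEkeywords}

\section{Introduction}
Data protection laws let people withdraw their data from those who hold it. When a model is retrained to honor such requests, the people who withdraw help decide what it learns. A deployer who wants to promise accuracy therefore seems to need a theory of how they will behave.

Cianfarani and Cohen~\cite{cc} proposed two distinctions for such a theory. Requests are \emph{adaptive} if they respond to earlier model updates, and \emph{collective} if they draw on knowledge of the whole dataset. The following examples lie at the two extremes.

\vspace{4pt}
\noindent\textbf{Example 1 (Blind Requests).} A clinic trains a model on $m$ patient records and mails each patient an opt-out form. The patients never see the model or each other. Those with a sensitive diagnosis are more likely to return the form, and up to $k$ records are removed.

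\vspace{4pt}
\noindent\textbf{Example 2 (A Planned Strike).} The patients instead hand their records to an organizer, who knows the training algorithm and sees every update. The organizer tries every set of at most $k$ records and picks the one whose removal does the most harm.

\vspace{4pt}
In Example 1 the remaining records are essentially independent draws from a shifted distribution. In Example 2 they are not. The organizer can remove rare coincidences that the algorithm relies on, and can use the choice of deletions to steer the algorithm toward overfitting the records that remain.

In a model of disjoint subpopulations, Cianfarani and Cohen showed that adaptivity can raise the damage by a factor of about $1.06$ and collectivity by a factor approaching $1.5$. They left open upper bounds, richer learning problems, and whether the learner can defend itself. For general statistical tasks the outlook is poor: some need almost quadratically more samples in Example 2 than in Example 1~\cite{bv}.

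\subsection{Contributions}
We ask how much of a learner's best possible accuracy guarantee depends on the behavior of its users. We work in Vapnik's general learning setting, with bounded loss on a countable domain. Guarantees are in expectation and must hold for every data distribution. Models are mixtures of the hypotheses against which excess risk is measured. Table~\ref{tab:results} summarizes the results.

\subsubsection{Bounding the Gaps}
Let $\Ind(m,k)$ and $\Coll(m,k)$ be the minimax excess risks in Examples 1 and 2. Our main result (Theorem~\ref{thm:gap}) is that
\[\Ind(m,k)\le\Coll(m,k)\le C\cdot\Ind(m,k),\]
with one constant $C$ for all such problems and all $m$ and $k$. The sample size and budget are the same on both sides. There is no additive term, so problems with fast rates are covered too. Every class of requesters between the two extremes therefore has the same minimax risk up to $C$.

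\subsubsection{Designing a Black-Box Defense}
The learner behind Theorem~\ref{thm:gap} need not be efficient. We show that ordinary bagging, at a constant-factor cost in samples, limits the effect of any $k\le m/2$ deletions to $O(k/m)$ (Theorem~\ref{thm:bag}). The coefficient of $k/m$ tends to $1$ as the sample grows relative to the bags, and no smaller coefficient is possible in general, even for blind requests.

\subsubsection{Explaining Why Coordination Fails}
After subsampling, the organizer's choice amounts to $O(k)$ bits of information about the data. Standard bounds charge $\sqrt{k/m}$ for this information, which is far too much. We show that if those bits could cause substantial overfitting, then a smaller sample would overfit by so much that the problem could not have been learned at the assumed rate.

\begin{table}[t]
\centering
\caption{\textbf{The cost of withstanding collective deletions.}}
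\label{tab:results}
\begin{tabular}{lll}
\toprule
Setting & Guarantee & Source\\
\midrule
Any statistical task & $n$ samples become $O(n^4/\delta^4)$, with additive error $\delta$ & \cite{bv}\\
Simple binary testing & Constant-factor samples, with slack in the budget & \cite{vpj}\\
Smooth strongly convex losses & Rate $1/m+(k/m)^2$, up to problem parameters & \cite{rkl}\\
\midrule
Any problem of Section~\ref{sec:model} & $\Coll(m,k)\le C\cdot\Ind(m,k)$ & Theorem~\ref{thm:gap}\\
Any $(n,\eps)$-learner, $m\ge Cn$, $k\le m/2$ & Excess risk $(1+C\sqrt{n/m})(\eps+k/m)$ & Theorem~\ref{thm:bag}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Machine unlearning was introduced by Cao and Yang~\cite{cy} and formalized by Ginart et al.~\cite{ginart}. Gupta et al.~\cite{gupta} studied whether adaptive requests break the deletion guarantee itself. Following~\cite{cc}, we retrain from scratch and study only accuracy.

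\subsection{Accuracy After Deletions}
Sekhari et al.~\cite{sekhari} defined the \emph{deletion capacity} as the number of worst-case deletions that can be served at a given excess risk, and studied it for convex losses. Regehr, Kamath, and Lowy~\cite{rkl} found nearly tight minimax rates for smooth strongly convex losses. Their lower bound deletes one component of a mixture, as do our Lemma~\ref{lem:extract} and Corollary~\ref{cor:rate}. Under uniform convergence, an $O(k/m)$ bound for empirical risk minimization is immediate. That argument is unavailable to us, because learnable problems need not satisfy uniform convergence~\cite{ssss}.

\subsection{Adaptive and Oblivious Adversaries}
In robust statistics, Examples 1 and 2 are called oblivious and adaptive subtractive contamination. Blanc, Lange, Malik, and Tan~\cite{blmt} proposed subsampling as a way to reduce adaptive contamination to oblivious contamination. The closest result to ours is that of Blanc and Valiant~\cite{bv}, who proved that subsampling works for every statistical task with polynomial overhead. They also showed that estimating support size requires a nearly quadratic overhead under deletions, so a constant gap needs some hypothesis on the task. Canonne et al.~\cite{chlln} gave a polynomial separation for Gaussian mean testing with corrupted samples. Vallinayagam, Pensia, and Jog~\cite{vpj} obtained constant overhead for testing between two distributions.

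\subsection{Learnability and Generalization}
Shalev-Shwartz et al.~\cite{ssss} showed that learnability forces the minimum empirical risk to converge, with a polynomial loss in the rate. Their proof applies a learner to an empirical distribution. Lemma~\ref{lem:overfit} is a rate-preserving form of that idea, written as a bound on an offset process in the sense of~\cite{lrs}. Lemma~\ref{lem:info} combines the change of measure used in PAC-Bayes and max-information bounds~\cite{mcallester,dwork} with Lindeberg replacement for the soft maximum~\cite{chatterjee}. Lemma~\ref{lem:stable} adapts the usual proof that regularization gives stability~\cite{be}. Bagging is due to Breiman~\cite{breiman}, and its stability for arbitrary base learners was studied in~\cite{sbw}.

\section{Modeling Learners and Requesters}\label{sec:model}

\subsection{Notation and Problem Setup}
A \emph{learning problem} consists of a countable domain $\Z$, an arbitrary nonempty hypothesis set $\Theta$, and a loss $\ell:\Theta\times\Z\to[0,1]$. A \emph{model} is a countable mixture of hypotheses. We identify it with its expected loss function $L:\Z\to[0,1]$, and write $\K$ for the set of models. For a finite measure $\mu$ and a distribution $P$ on $\Z$, let
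\[\ip{\mu}{L}=\sum_z\mu(z)L(z),\qquad \opt(\mu)=\inf_{L\in\K}\ip{\mu}{L},\qquad \exc_P(L)=\ip{P}{L}-\opt(P).\]
The function $\opt$ is concave and positively homogeneous. The excess risk $\exc_P$ is affine and nonnegative, so conditioning on an event of probability at least $1/2$ at most doubles its expectation. We write $\osc(f)=\sup f-\inf f$. This is a seminorm, and $\ip{Q-Q'}{f}\le\TV(Q,Q')\,\osc(f)$ for distributions $Q,Q'$.

The dataset is $D=(z_1,\dots,z_m)\sim P^m$, and $D_{-U}$ is what remains after deleting the indices in $U$. For an index set $V$, let $Q_V$ be the empirical distribution of $(z_i)_{i\in V}$. For a tuple of indices $I$, let $z_I$ be the corresponding tuple of records. We write $P_t$ for the empirical distribution of $t$ independent draws from $P$. Constants hidden by $O(\cdot)$ are universal.

A \emph{learner} maps datasets to models. Any internal randomness is absorbed into the mixture that it outputs.

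\begin{definition}[Accurate Learners and Bagging]
For $A:\Z^n\to\K$ with $n\ge1$, and a distribution $Q$, let $A[Q]=\E_{T\sim Q^n}A(T)$. We call $A$ an \emph{$(n,\eps)$-learner} if $\exc_Q(A[Q])\le\eps$ for every $Q$. The \emph{bagged} version of $A$ maps the records indexed by $V$ to $A[Q_V]$.
\end{definition}

\subsection{Deletion Requesters}
A requester with budget $k$ knows $P$ and the learner $B$, and deletes a set $U\subseteq[m]$ of size at most $k$. The resulting model is $B(D_{-U})$. However it interacts with the learner, it can do no better than to see $D$ and choose the worst $U$. At the other extreme are the requesters of Example 1.

\begin{definition}[Blind Requesters]
A \emph{blind} requester is given by a function $\phi:\Z\to[0,1]$. Each user $i$ volunteers independently with probability $\phi(z_i)$. If at most $k$ users volunteer, all of them are deleted. Otherwise $k$ of the volunteers, chosen at random, are deleted.
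\end{definition}

Blind requesters are individual and nonadaptive, and do not even see the initial model. Unlike the deterministic individual requesters of~\cite{cc}, they use private coins, a variant discussed in the appendix of that paper.

\subsection{Minimax Adaptivity and Collectivity Gaps}
\begin{definition}[Minimax Risks]
For $m\ge1$ and $0\le k\le m$,
\begin{align*}
\Ind(m,k)&=\inf_B\,\sup_{P,\phi}\,\E\,\exc_P\big(B(D_{-U})\big),\\
\Coll(m,k)&=\inf_B\,\sup_P\,\E\max_{|U|\le k}\exc_P\big(B(D_{-U})\big),
\end{align*}
where in the first line $U$ is chosen by the blind requester $\phi$.
\end{definition}

Any class of requesters that contains the blind ones has minimax risk between these two quantities. Bounding their ratio therefore bounds all minimax adaptivity and collectivity gaps at once. These gaps differ from those of~\cite{cc}, which compare increases in error for a fixed learner on a fixed instance. Ours compare the best guarantees a deployer can give.

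\section{Characterizing Learnable Problems}\label{sec:tools}
This section shows that the mere existence of an accurate learner limits how much \emph{any} model can overfit.

\subsection{Learning a Random Reweighting}
We use the Dirichlet process $\Gamma\sim\mathrm{DP}(\beta P)$~\cite{ferguson}, a random distribution with mean $P$. It has two standard descriptions.
\begin{itemize}
\item \emph{Stick-breaking}~\cite{sethuraman}: $\Gamma=\sum_{i\ge1}u_i\delta_{y_i}$, where the $y_i$ are independent draws from $P$, the weights are independent of the $y_i$, and $\E\sum_{i\le t}u_i=1-(\beta/(\beta+1))^t$.
\item \emph{The urn}~\cite{bm}: a sample from a random $\Gamma$ can be generated sequentially. Its $i$th point is a fresh draw from $P$ with probability $\beta/(\beta+i-1)$, and is otherwise a copy of a uniformly chosen earlier point.
\end{itemize}

\begin{lemma}\label{lem:dp}
For every $\lambda\ge1$ there is an integer $c_\lambda\ge2$, depending only on $\lambda$, with the following property. If $A$ is an $(n,\eps)$-learner, $\beta\ge\max\{2n/\lambda,c_\lambda\}$, and $\Gamma\sim\mathrm{DP}(\beta P)$, then
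\[\E\ip{P}{A[\Gamma]}-\E\,\opt(\Gamma)\le c_\lambda\eps.\]
\end{lemma}

The intuition is that a learner who sees a sample from $\Gamma$ can collect only a fixed fraction of the gain available from knowing $\Gamma$. Since $A$ collects all but $\eps$ of that gain, the gain must be of order $\eps$. The proof is in Appendix~\ref{app:dp}. From now on, $a=2c_1$.

\subsection{Overfitting on Samples and Subsets}
\begin{lemma}\label{lem:overfit}
Suppose that an $(n,\eps)$-learner exists, and let $t\ge an$ be an integer.
\begin{enumerate}
\item[(i)] For every $P$, $\ \E\sup_{L\in\K}\big[\ip{P-P_t}{L}-2\,\exc_P(L)\big]\le a\eps$.
\item[(ii)] Fix records indexed by $W$. Let $X\subseteq W$ be a nonempty random set whose law is invariant under permutations of $W$, with $|X|\le\min\{t,\frac34|W|\}$. For any random model $L$, which may depend on $X$,
\[\E\ip{Q_{W\setminus X}}{L}\le\E\ip{Q_W}{L}+\frac{4t}{|W|}\big(a\eps+2\E\,\exc_{Q_W}(L)\big).\]
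\end{enumerate}
\end{lemma}
\begin{proof}
(i) Lemma~\ref{lem:dp} with $\lambda=1$ and $\beta=c_1n$ gives $\E\,\opt(\Gamma)\ge\opt(P)-c_1\eps$. Let $P_t$ be the empirical distribution of the first $t$ stick-breaking atoms. Then $\E[\Gamma\mid P_t]=\alpha P_t+(1-\alpha)P$ with $\alpha=1-(\beta/(\beta+1))^t$, and $\alpha\ge\frac12$ because $t\ge\beta+1$. By Jensen's inequality,
\[\E\,\opt\big(\alpha P_t+(1-\alpha)P\big)\ge\opt(P)-c_1\eps.\]
The left side is concave in $\alpha$ and equals $\opt(P)$ at $\alpha=0$. So the inequality also holds at $\alpha=\frac12$, where it rearranges to (i).

(ii) Condition on $|X|=d$. We can generate $X$ by drawing $d$ indices with replacement and then adding uniformly random new indices until $d$ are distinct. By symmetry, the empirical distribution of the original draws has conditional mean $Q_X$ given $X$. Also, adding $t-d$ independent centered terms cannot decrease the expectation of a convex function. Two uses of Jensen's inequality, followed by (i) with $P=Q_W$, therefore give
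\[\E\sup_{L\in\K}\big[d\,\ip{Q_W-Q_X}{L}-2t\,\exc_{Q_W}(L)\big]\le at\eps.\]
Now use $Q_{W\setminus X}-Q_W=\frac{d}{|W|-d}(Q_W-Q_X)$ and $|W|-d\ge|W|/4$, and average over $d$.
\end{proof}

\begin{lemma}\label{lem:subset}
Let $A$ be an $(n,\eps)$-learner. Fix records indexed by $W$, and let $V\subseteq W$ be uniformly random of a fixed size at least $2an$. Then both $\E\,\exc_{Q_W}(A[Q_V])$ and $\opt(Q_W)-\E\,\opt(Q_V)$ are at most $(2a+5)\eps$.
\end{lemma}
\begin{proof}
Let $I$ be uniform on $V^n$, let $X$ be its set of entries, and let $L=A(z_I)$. Given $V$, we have $\E\ip{Q_V}{L}\le\opt(Q_V)+\eps$. Lemma~\ref{lem:overfit}(ii), applied within $V$ with $t=an$, then gives
\[\E\ip{Q_{V\setminus X}}{L}\le\E\,\opt(Q_V)+(2a+5)\eps.\]
Given $I$, each of $V\setminus X$ and $W\setminus V$ is a uniformly random subset of $W\setminus X$ of its size. So the same bound holds for $Q_{W\setminus V}$ when $V\ne W$. Since $Q_W$ is a convex combination of $Q_V$ and $Q_{W\setminus V}$, it holds for $Q_W$ too. This bounds the sum of the two quantities in the statement, and both are nonnegative.
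\end{proof}

\subsection{The Price of Information}
The next lemma applies to a model chosen with $\Lambda$ nats of information about a sample. The price it charges is linear in $\Lambda$, in place of the usual square root.

\begin{lemma}\label{lem:info}
Suppose that an $(n,\eps)$-learner exists, and let $h\ge an$ and $\omega>0$. Fix a finite family of models $(L_j)$ with $\osc(L_j-L_{j'})\le\omega$ for all $j,j'$, and a distribution $\pi$ on its indices. Let $\nu$ be a random distribution on the indices, depending arbitrarily on $P_h$, such that always $\nu\le e^\Lambda\pi$. Then $M=\sum_j\nu_jL_j$ satisfies
\[\E\ip{P-P_h}{M}\le5\sqrt{\frac{an}{h}}\left(2\E\,\exc_P(M)+a\eps+\frac{\omega\Lambda}{an}\right).\]
\end{lemma}
The proof, in Appendix~\ref{app:info}, compares the fluctuations of $P_h$ with the larger fluctuations of $P_{an}$, which Lemma~\ref{lem:overfit} controls.

\section{Theoretical Results}
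We first analyze bagging. We then show what a learner must look like if it withstands blind requesters, and combine the two to bound the gaps.

\subsection{Bagging Against Collective Requesters}
\begin{theorem}\label{thm:bag}
There is a universal constant $C$ such that the following holds in every learning problem. Let $A$ be an $(n,\eps)$-learner, $m\ge Cn$, and $k\le m/2$. Then for every $P$,
\[\E_{D\sim P^m}\ \max_{|U|\le k}\ \exc_P\big(A[Q_{[m]\setminus U}]\big)\le\left(1+C\sqrt{\frac nm}\right)\left(\eps+\frac km\right).\]
\end{theorem}
\begin{proof}
Let $U=U(D)$ attain the maximum, and let $x$ be the left side. Put $W=[m]\setminus U$ and $w=|W|$. Independently of $D$, split $[m]$ uniformly at random into a set $H$ of size $h=\lfloor m/4\rfloor$ and its complement $J$. Let $V=J\setminus U$, so that $|V|\ge m/4$. Taking $C$ large ensures $n\le m/8$ and $h\ge an$.

\emph{Drawing the bag from $V$.} Write $(w)_d=w(w-1)\cdots(w-d+1)$. Let $\nu_{V,w}$ give each tuple in $V^n$ with $d$ distinct entries the probability
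\[\frac{(w)_d}{w^n\,(|V|)_d}.\]
This distribution draws the pattern of repetitions of $n$ uniform draws from $w$ objects, and fills it with distinct random elements of $V$. Draw $I\sim\nu_{V,w}$, let $X$ be its set of entries, and let $M=\E[A(z_I)\mid D,J]$.

Given $D$ and $J\cap U$, the set $V$ is a uniform subset of $W$ of a fixed size. It contains $d$ given indices of $W$ with probability $(|V|)_d/(w)_d$. Hence, given $D$, the tuple $I$ is uniform on $W^n$ and independent of $J\cap U$. In particular, $\E[M\mid D]=A[Q_W]$ and $x=\E\,\exc_P(M)$.

\emph{The loss on $H$.} Given $(D,I)$, each index of $U$ lies in $H$ with probability $h/m$. The remaining expected mass of $H$ is spread evenly over $W\setminus X$ by symmetry. Thus
\[\E[Q_H\mid D,I]=\frac1m\sum_{i\in U}\delta_{z_i}+\frac wm\,Q_{W\setminus X}.\]
Given $D$, the guarantee of $A$ on $Q_W$ and Lemma~\ref{lem:overfit}(ii) with $t=an$ show that the expected loss of $A(z_I)$ on $Q_{W\setminus X}$ is at most $\opt(Q_W)+(1+O(n/m))\eps$. Losses are nonnegative, so $\frac wm\opt(Q_W)\le\opt(Q_{[m]})$, whose expectation is at most $\opt(P)$. Therefore
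\begin{equation}\label{eq:bagH}
\E\ip{Q_H}{M}\le\opt(P)+\frac km+\big(1+O(n/m)\big)\eps.
\end{equation}

\emph{From $H$ to $P$.} Condition on $J$ and its records. The records in $H$ are then independent draws from $P$, while the family $(A(z_I))_{I\in J^n}$ and the distribution $\pi=\nu_{J,m}$ are fixed. We have
\[\frac{\nu_{V,w}}{\pi}\le\Big(\frac mw\Big)^n\Big(1+\frac{k}{|V|-n}\Big)^n\le\Big(1+\frac{2k}m\Big)^n\Big(1+\frac{8k}m\Big)^n\le e^{10nk/m}.\]
Lemma~\ref{lem:info} with $\omega=2$ and $\Lambda=10nk/m$ gives $\E\ip{P-Q_H}{M}\le O(\sqrt{n/m})\,(x+\eps+k/m)$. Adding~\eqref{eq:bagH},
\[x\le\eps+\frac km+O\big(\sqrt{n/m}\big)\Big(x+\eps+\frac km\Big).\]
For large $C$ the coefficient of $x$ on the right is at most $\frac12$, and rearranging proves the theorem.
\end{proof}

Bagging needs no knowledge of $k$, and one draw from the bagged model costs one run of $A$. By restricting $\Z$, we see that $A$ need only be accurate on distributions whose support lies in that of $P$. Theorem~\ref{thm:bag} thus also covers improper learners in the realizable case: take $\Theta$ to be all predictors and $\Z$ to be the graph of the target.

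\subsection{What Individual Requesters Force}
The term $k/m$ can be far larger than $\Ind(m,k)$, as it is for mean estimation with squared loss. To remove it, we show that the risk against blind requesters determines an effective range for the loss.

\begin{definition}[Robust Learners]
A learner $A:\Z^n\to\K$ is \emph{$(n,\eta,\rho)$-robust} if $\exc_{(1-\eta)Q+\eta R}(A[Q])\le\rho$ for all distributions $Q$ and $R$.
\end{definition}
Taking $R=Q$ shows that such an $A$ is an $(n,\rho)$-learner.

\begin{lemma}\label{lem:extract}
If $r>\Ind(m,k)$, then there is an $(m,\frac{k}{2m},2r)$-robust learner.
\end{lemma}
\begin{proof}
Let $B$ have risk at most $r$ against all blind requesters, let $\eta=k/(2m)$, and let $b\sim\mathrm{Bin}(m,\eta)$. Define
\[A(z_1,\dots,z_m)=\E[B(z_1,\dots,z_{m-b})\mid b\le k].\]
Given $Q$ and $R$, set $P=(1-\eta)Q+\eta R$, and set $\phi=\eta R/P$ on the support of $P$. The number of volunteers is distributed as $b$. Given who volunteers, the other records are independent draws from $Q$. So $A[Q]$ is the mean output of $B$, conditioned on at most $k$ users volunteering. That event has probability at least $\frac12$ by Markov's inequality.
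\end{proof}

\begin{lemma}\label{lem:stable}
Let $A$ be $(n,\eta,\rho)$-robust with $\eta>0$. For distributions $Q,Q'$, the function $f=A[Q]-A[Q']$ satisfies
\begin{align}
\eta\,\osc(f)&\le2\rho+(1-\eta)\ip{Q'-Q}{f},\label{eq:s1}\\
\osc(f)&\le\frac{4\rho}{\eta}\left\lceil\frac{2\,\TV(Q,Q')}{\eta}\right\rceil.\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
Robustness at $Q$, with $R=\delta_z$ and competitor $A[Q']$, gives $(1-\eta)\ip{Q}{f}+\eta f(z)\le\rho$. Symmetrically, $-(1-\eta)\ip{Q'}{f}-\eta f(z')\le\rho$. Adding these and taking the supremum over $z,z'$ gives~\eqref{eq:s1}. If $\TV(Q,Q')\le\eta/2$, then~\eqref{eq:s1} yields $\osc(f)\le4\rho/\eta$. Dividing the segment from $Q$ to $Q'$ into such steps gives~\eqref{eq:s2}.
\end{proof}

Subsampling needs spare data. The next lemma creates it, which lets us compare the two risks at the same sample size.

\begin{lemma}\label{lem:shrink}
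For every $\kappa\in(0,1)$ there is a constant $C_\kappa$, depending only on $\kappa$, such that the following holds for $m\ge C_\kappa$ and $\eta\in[0,1]$. If an $(m,\eta,\rho)$-robust learner exists, then so does a $(\lfloor\kappa m\rfloor,\eta,C_\kappa\rho)$-robust learner.
\end{lemma}
\begin{proof}
Let $A$ be the given learner and $n=\lfloor\kappa m\rfloor$. With $\beta=2m/\lambda$, the expected number of fresh draws in $m$ steps of the urn is
\[\sum_{i=0}^{m-1}\frac{\beta}{\beta+i}\le1+\frac{2m}{\lambda}\ln\Big(1+\frac\lambda2\Big).\]
Choose $\lambda$, and then $C_\kappa$, so that this is at most $n/2$ and $\beta\ge c_\lambda$ whenever $m\ge C_\kappa$. The new learner $A'$ runs the urn with its own inputs as the fresh draws, conditioned on needing at most $n$ of them. It outputs the mean of $A$ on the result. The conditioning event has probability at least $\frac12$ and is independent of the values drawn.

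Fix $Q$ and $R$, and let $P=(1-\eta)Q+\eta R$. Let $\Gamma\sim\mathrm{DP}(\beta Q)$ and $M=\E A[\Gamma]$. Then $\exc_P(A'[Q])\le2\,\exc_P(M)$. For any fixed $L\in\K$, averaging the robustness of $A$ at $(\Gamma,R)$ gives
\[(1-\eta)\E\ip{\Gamma}{A[\Gamma]}+\eta\ip{R}{M}\le\ip{P}{L}+\rho.\]
By Lemma~\ref{lem:dp}, $\E\ip{\Gamma}{A[\Gamma]}\ge\E\,\opt(\Gamma)\ge\ip{Q}{M}-c_\lambda\rho$. Hence $\exc_P(M)\le(1+c_\lambda)\rho$, and it suffices to take $C_\kappa\ge2(1+c_\lambda)$.
\end{proof}

\subsection{Adaptivity and Collectivity Gaps}
By Lemma~\ref{lem:stable}, deleting an $\eta$ fraction of the data moves a robust learner's bagged model by only $O(\rho/\eta)$ in oscillation. We bag a second time and discard the bags whose models stray by more than this order. The remaining models behave as if the loss had range $O(\rho/\eta)$, so deletions cost $O(\rho)$ in place of $O(\eta)$.

\begin{theorem}\label{thm:gap}
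There is a universal constant $C$ such that, for every learning problem, every $m\ge1$, and every $0\le k\le m$,
\[\Ind(m,k)\le\Coll(m,k)\le C\cdot\Ind(m,k).\]
\end{theorem}
\begin{proof}
The first inequality is immediate, as is the case $k=0$. Assume $k\ge1$.

\emph{Constants.} By Theorem~\ref{thm:bag} with no deletions, there is an integer $C_0\ge a$ such that bagging an $(n,\rho)$-learner on at least $C_0n$ samples gives expected excess risk at most $2\rho$. Put $n=\lfloor\kappa m\rfloor$ and $n_1=C_0n$, where $\kappa>0$ is a universal constant small enough that
\begin{equation}\label{eq:kappa}
2an_1\le m/5\qquad\text{and}\qquad10\sqrt{2an/m}\le1/2.
\end{equation}
Let $m_0=\max\{10,\,2/\kappa,\,C_\kappa\}$. If $m<m_0$, consider the blind requester $\phi\equiv\frac12$. It deletes each set of size at most $k$ with probability at least $2^{-m}$, whatever the data. So $\Coll(m,k)\le2^{m_0}\Ind(m,k)$.

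Now let $m\ge m_0$, so that $n\ge\kappa m/2\ge1$. Fix $r>\Ind(m,k)$ and put $\eta=k/(2m)$. Lemmas~\ref{lem:extract} and~\ref{lem:shrink} give an $(n,\eta,\rho)$-robust learner $A$ with $\rho=2C_\kappa r$. It suffices to show that $\Coll(m,k)=O(\rho)$.

\emph{Large budgets.} If $k>m/4$, ignore the data and output $A[Q]$ for a fixed $Q$. Since $\eta>1/8$, inequality~\eqref{eq:s2} shows that $f=A[Q]-A[P]$ has $\osc(f)\le512\rho$. Hence
\[\exc_P(A[Q])\le\rho+\ip{P}{f}\le\rho+\ip{Q}{f}+\osc(f)\le514\rho.\]
From now on, $k\le m/4$.

\emph{The learner.} For $T\in\Z^{n_1}$ with empirical distribution $\widehat T$, let $A_1(T)=A[\widehat T]$. This is an $(n_1,2\rho)$-learner. For any $Q$ and $T\sim Q^{n_1}$, we have $\E\ip{Q-\widehat T}{A[Q]}=0$. So~\eqref{eq:s1} and Lemma~\ref{lem:overfit}(i) give
\[\eta\,\E\,\osc\big(A_1(T)-A[Q]\big)\le2\rho+(1-\eta)\E\ip{Q-\widehat T}{A_1(T)}\le(a+6)\rho.\]
For an index set $V$, call $I\in V^{n_1}$ \emph{typical} if $\osc(A_1(z_I)-A[Q_V])\le2(a+6)\rho/\eta$. By Markov's inequality, at least half of all tuples are typical, whatever the records are. Let $M_V$ be the average of $A_1(z_I)$ over the typical tuples.

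Let $J\subseteq[m]$ be uniformly random of size $\lfloor m/2\rfloor$, independent of $D$. Our learner is
\[B(D_{-U})=\E_J M_{J\setminus U}.\]
This is a function of $m$ and the remaining records alone, since $J\setminus U$ is a uniform subset of the remaining indices with a hypergeometric size.

Let $U=U(D)$ be the worst deletion set for $B$. Put
\[W=[m]\setminus U,\qquad H=[m]\setminus J,\qquad V=J\setminus U,\qquad V'=H\setminus U.\]
Then $|V|,|V'|\ge m/5$ and $|V|\le\frac23|W|$. We must bound $x=\E\,\exc_P(M_V)$.

\emph{Step 1: typical models are close to $A[Q_J]$.} We have $\TV(Q_V,Q_J)\le k/|J|\le6\eta$. By~\eqref{eq:s2}, every tuple $I$ that is typical for $V$ satisfies
\begin{equation}\label{eq:ball}
\osc\big(A_1(z_I)-A[Q_J]\big)\le\omega_0:=(2a+60)\rho/\eta.
\end{equation}
Hence $g=M_V-A[Q_J]$ also has $\osc(g)\le\omega_0$.

\emph{Step 2: the loss on $H$.} Condition on $D$ and $J\cap U$. Then $(V,V')$ is a uniformly random partition of $W$ into parts of fixed sizes, each at least $2an_1$ by~\eqref{eq:kappa}. Restricting to typical tuples at most doubles the excess risk, so Lemma~\ref{lem:subset} for $A_1$ gives
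\[\E\,\exc_{Q_W}(M_V)\le2\E\,\exc_{Q_W}(A_1[Q_V])=O(\rho).\]
Lemma~\ref{lem:overfit}(ii) with $X=V$ and $t=|V|$ now gives $\E\ip{Q_{V'}}{M_V}\le\opt(Q_W)+O(\rho)$. In the other direction, Lemma~\ref{lem:subset} applied to $V'$ gives
\[\E\ip{Q_{V'}}{A[Q_J]}\ge\E\,\opt(Q_{V'})\ge\opt(Q_W)-O(\rho).\]
Thus $\E\ip{Q_{V'}}{g}\le O(\rho)$. Since $\TV(Q_H,Q_{V'})\le4\eta$, we get $\E\ip{Q_H}{g}\le O(\rho)+4\eta\omega_0=O(\rho)$.

Now remove the conditioning. The model $A[Q_J]$ is independent of the records in $H$, and $|J|\ge C_0n$. So $\E\ip{Q_H}{A[Q_J]}\le\opt(P)+2\rho$, and therefore
\begin{equation}\label{eq:gapH}
\E\ip{Q_H}{M_V}\le\opt(P)+O(\rho).
\end{equation}

\emph{Step 3: from $H$ to $P$.} Condition on $J$ and its records. Let $\pi$ be uniform on the tuples in $J^{n_1}$ that satisfy~\eqref{eq:ball}. This set does not depend on $U$ or on the records in $H$, and by Step 1 it contains every tuple that is typical for $V$. The uniform distribution $\nu$ on those typical tuples satisfies
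\[\frac\nu\pi\le2\left(\frac{|J|}{|V|}\right)^{n_1}\le2\left(1+\frac{5k}{m}\right)^{n_1}\le e^{2k}.\]
Apply Lemma~\ref{lem:info} to the models $A_1(z_I)$, with $\eps=\rho$, $\omega=2\omega_0$, $\Lambda=2k$, and $h=|H|\ge m/2$. Since $k/\eta=2m$ and $n\ge\kappa m/2$, we have $\omega\Lambda/(an)=O(\rho)$. With~\eqref{eq:kappa}, the lemma gives
\[\E\ip{P-Q_H}{M_V}\le x/2+O(\rho).\]
Adding~\eqref{eq:gapH} yields $x\le x/2+O(\rho)$, so $x=O(\rho)$. Letting $r$ decrease to $\Ind(m,k)$ completes the proof.
\end{proof}

\subsection{Explicit Rates}
For many problems we can identify the common rate. Call records $y_1,\dots,y_N$ \emph{conflicting} if each has zero loss under some hypothesis, while $\sum_j\ell(\theta,y_j)\ge N-1$ for every $\theta$. In classification, an input paired with $N$ different attainable labels is an example. Note that $\Ind(m,0)$ is the ordinary minimax risk.

\begin{corollary}\label{cor:rate}
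Every learning problem has $\Coll(m,k)=O(\Ind(m,0)+k/m)$. If the problem has two conflicting records, then both $\Ind(m,k)$ and $\Coll(m,k)$ are $\Theta(\Ind(m,0)+k/m)$. If it has $N$ conflicting records, then $\Ind(m,k)\ge(1-o(1))k/m$ as $N,k\to\infty$.
\end{corollary}
\begin{proof}
The upper bound is trivial if $k=0$, if $k>m/2$, or if $m$ is below a universal constant. Otherwise take an $(m,\eps)$-learner with $\eps>\Ind(m,0)$, apply Lemma~\ref{lem:shrink} with $\eta=0$ and a small constant $\kappa$, and then apply Theorem~\ref{thm:bag}.

Taking $\phi\equiv0$ shows that $\Ind(m,k)\ge\Ind(m,0)$. Next let $Q$ be uniform on the conflicting records, and let $P^{(j)}=(1-\eta)Q+\eta\delta_{y_j}$ for a uniformly random $j$. Then $\opt(P^{(j)})\le(1-\eta)(1-1/N)$, while every fixed model has loss at least $1-1/N$ on average over $j$. Use the blind requester from Lemma~\ref{lem:extract} with $R=\delta_{y_j}$. When at most $k$ users volunteer, the remaining data is independent of $j$. Hence, for every $\eta\in[0,1]$,
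\[\Ind(m,k)\ge\Pr[\mathrm{Bin}(m,\eta)\le k]\cdot\eta\,(1-1/N).\]
With $\eta=k/(2m)$ and $N=2$, this is at least $k/(8m)$. With $\eta=(k-k^{2/3})/m$, Chebyshev's inequality gives the last claim.
\end{proof}

\section{Limitations and Future Work}
Theorem~\ref{thm:gap} compares worst-case guarantees of optimal learners. It does not bound the gaps of~\cite{cc} for a particular learner or distribution. It also does not cover agnostic learners that may output models outside the mixtures of the benchmark class, since we use throughout that excess risk is nonnegative. We have not optimized its constant, which is large, and we do not know whether its learner can be made efficient.

Our bounds concern the expected risk of a mixture. A deployer could instead publish one fresh draw from the mixture after each request. The bounds then apply to any model drawn after the deletion set is fixed, but not to a requester who stops upon seeing an unlucky draw. Finally, we study only expected loss. Whether similar results hold for fairness or privacy metrics is open.

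\section{Ethical Considerations}
Coordinated deletion can be an attack, but it can also be a legitimate form of protest~\cite{vincent}, and a defense against one is a defense against the other. Our learners honor every request exactly. They also leave withdrawal with real force: when records conflict, $k$ users can cost any learner order $k/m$ in the worst case, without organizing at all.

\appendices

\section{Proof of Lemma~\ref{lem:dp}}\label{app:dp}
\begin{proof}
Put $q=\lambda/(1+\lambda)$, $p=1-q$, and $\tau=\ln(1/q)$. Since $\tau>p$, we can fix $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
\tau+\ln\gamma\ge p/\gamma.
\end{equation}
Let $c_\lambda=\lceil16/(1-\gamma)\rceil$. Subtract a constant from the loss so that $\opt(P)=0$. Then $y=\E\ip{P}{A[\Gamma]}$ and $v=-\E\,\opt(\Gamma)$ are both nonnegative, and we must bound $y+v$.

We use the gamma process and the marking theorem for Poisson processes~\cite{kingman}. Take a Poisson process of atoms $(x,z)\in(0,\infty)\times\Z$ with intensity $\beta x^{-1}e^{-x}dx\otimes P$, and let $\Xi=\sum x\,\delta_z$. Its total mass $|\Xi|$ has mean and variance $\beta$, and is independent of $\Gamma=\Xi/|\Xi|\sim\mathrm{DP}(\beta P)$. In particular, $\E\,\opt(\Xi)=-\beta v$. We couple $\Xi$ with a sample in two ways. The two samples have the same law, but the second is more strongly correlated with $\Xi$.

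\emph{The first coupling.} Observe each atom $(x,z)$ an independent $\mathrm{Poisson}(\lambda x)$ number of times, and let $S$ be the counting measure of the observations. For $j\ge1$, the locations of the atoms observed exactly $j$ times form a Poisson process with intensity
\[\beta\int_0^\infty x^{-1}e^{-x}\,e^{-\lambda x}\frac{(\lambda x)^j}{j!}\,dx\cdot P=\frac{\beta q^j}{j}P.\]
These processes are independent. Given them, an atom observed $j$ times has mean weight $jp$, and the unobserved atoms have mean measure $\beta pP$. Therefore
\begin{equation}\label{eq:c1}
\E[\Xi\mid S]=\beta pP+pS.
\end{equation}

\emph{The second coupling.} Let $x_j=j\tau+\ln\gamma$ for $j\ge1$. Then $e^{-x_j}=q^j/\gamma$, and $x_j\ge jp/\gamma$ by~\eqref{eq:gamma}. Let class $j$ consist of the atoms with weight in $[x_j,x_{j+1})$. Its expected total weight is $\beta q^jp/\gamma$, so its expected number of atoms is at most $\beta q^jp/(\gamma x_j)\le\beta q^j/j$. Add to class $j$ an independent Poisson process of atoms of weight zero, with locations drawn from $P$, to make the expected number exactly $\beta q^j/j$.

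Let $S'$ count the location of each atom of class $j$ exactly $j$ times. Then $S'$ has the same law as $S$. Given the locations in all the classes, an atom of class $j$ has mean weight $jp/\gamma$. The atoms of weight below $x_1$ are independent of the classes and have mean measure $\beta(1-q/\gamma)P$. Therefore
\begin{equation}\label{eq:c2}
\E[\Xi\mid S']=\beta\Big(1-\frac q\gamma\Big)P+\frac p\gamma S'.
\end{equation}

\emph{Running the learner.} Fix $\delta>0$ and a model $L_0$ with $\ip{P}{L_0}\le\delta$. Let $G$ be the event $|S|\ge n$. On $G$, let $L(S)$ be the mean of $A$ on $n$ observations drawn from $S$ without replacement. Off $G$, let $L(S)=L_0$. Put
\[Y=\E\ip{P}{L(S)},\qquad X=\frac p\beta\E\ip{S}{L(S)},\qquad r=\frac1\beta\E\big[|\Xi|\mathbf 1_G\big].\]
The count $|S|$ has mean $\lambda\beta\ge2n$ and variance $(\lambda+\lambda^2)\beta$. Chebyshev's inequality gives $\Pr[G]\ge1-8/\beta\ge(1+\gamma)/2$. The conditional probability of $G$ increases with $|\Xi|$, so $\Pr[G]\le r\le1$.

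Given $\Xi$ and $|S|$, the observations are independent draws from $\Gamma$, so on $G$ the conditional mean of $L(S)$ is $A[\Gamma]$. Moreover, $(|\Xi|,|S|)$ is independent of $\Gamma$. It follows that $Y\ge\Pr[G]\,y\ge y/2$. By~\eqref{eq:c1} and the guarantee of $A$ on $\Gamma$, it also follows that
\[pY+X=\frac1\beta\E\ip{\Xi}{L(S)}\le r(\eps-v)+\delta.\]
On the other hand, \eqref{eq:c2} gives
\[\Big(1-\frac q\gamma\Big)Y+\frac X\gamma=\frac1\beta\E\ip{\Xi}{L(S')}\ge\frac1\beta\E\,\opt(\Xi)=-v.\]
Multiply the second inequality by $\gamma$ and subtract it from the first:
\[(1-\gamma)Y+(r-\gamma)v\le\eps+\delta.\]
The left side is at least $\frac{1-\gamma}{2}(y+v)$. Letting $\delta\to0$ gives $y+v\le2\eps/(1-\gamma)\le c_\lambda\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
\begin{proof}
Put $t=an$, $s=\lceil h/t\rceil$, and $\mu=1/(3\sqrt s)$. Let $z,z_1,z_2,\dots$ be independent draws from $P$, with $P_h$ formed from $z_1,\dots,z_h$. Define the soft maximum $F$ and the centered random vector $\xi(z)$ by
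\[F(x)=\ln\sum_j\pi_je^{x_j},\qquad \xi_j(z)=\frac{\ip{P}{L_j}-L_j(z)}{\omega}.\]
Any two coordinates of $\xi(z)$ differ by at most $1$. We claim that for every vector $x$ and every $b\le s$,
\begin{equation}\label{eq:swap}
\E F\Big(x+\mu\sum_{i\le b}\xi(z_i)\Big)\le\E F\big(x+\xi(z)\big).
\end{equation}
Let $p$ be the distribution with $p_j\propto\pi_je^{x_j}$, and put $\zeta_j=\xi_j-\sum_{j'}p_{j'}\xi_{j'}$. Then $|\zeta_j|\le1$, $\E\zeta_j(z)=0$, and $\sum_jp_j\zeta_j=0$. Replacing $\xi$ by $\zeta$ changes neither side of~\eqref{eq:swap}, because it shifts all coordinates by the same centered variable. Let $\sigma_j^2=\E\zeta_j(z)^2$ and $\sigma^2=\sum_jp_j\sigma_j^2$. We use
\[1+u+u^2/3\le e^u\le1+u+u^2\qquad(|u|\le1).\]
By Jensen's inequality and independence, the left side of~\eqref{eq:swap} exceeds $F(x)$ by at most
\[\ln\sum_jp_j(1+\mu^2\sigma_j^2)^s\le\ln\sum_jp_je^{\sigma_j^2/9}\le\frac{2\sigma^2}{9}.\]
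Since $\ln(1+u)\ge3u/4$ on $[0,\frac13]$, the right side exceeds $F(x)$ by at least
\[\E\ln\Big(1+\frac13\sum_jp_j\zeta_j(z)^2\Big)\ge\frac{\sigma^2}{4}.\]
This proves~\eqref{eq:swap}.

Now take $x_j=-2t\,\exc_P(L_j)/\omega$. Split the $h$ draws into $t$ blocks of size at most $s$. Apply~\eqref{eq:swap} to one block at a time, conditioning on all other terms. Since $F$ is at most the largest coordinate of its argument, Lemma~\ref{lem:overfit}(i) gives
\[\E F\Big(x+\mu\sum_{i\le h}\xi(z_i)\Big)\le\E F\Big(x+\sum_{i\le t}\xi(z_i)\Big)\le\frac{at\eps}{\omega}.\]
For any vector $u$, the assumption $\nu\le e^\Lambda\pi$ gives $\sum_j\nu_ju_j\le\ln\sum_j\nu_je^{u_j}\le\Lambda+F(u)$. Taking $u=x+\mu\sum_{i\le h}\xi(z_i)$, taking expectations, and multiplying by $\omega$, we obtain
\[\mu h\,\E\ip{P-P_h}{M}\le2t\,\E\,\exc_P(M)+at\eps+\omega\Lambda.\]
Finally, $s\le2h/t$ implies $\mu h\ge\sqrt{ht}/5$, which proves the lemma.
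\end{proof}

\end{document}
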